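# The Price of Sampling Negatives: Sharp Calibration Bounds for Learning with Large Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a loss can be calibrated for top-$k$ retrieval over $K$ labels when it reads only the positive label and $B$ uniformly sampled negatives, and is convex for each draw. Stochastic Negative Mining, negative sampling and sampled softmax all have this form. We show that the best possible calibration function of such a bounded loss has order exactly $\epsilon^{2-2^{-(K-B-2)}}$. Thus a loss may skip one label and keep a linear regret bound. Skipping two labels forces the exponent $3/2$, skipping three forces $7/4$, and so on. The impossibility result assumes neither smoothness nor curvature, and it holds for every decoder and any number of outputs per label. For large output spaces we also determine the dependence on $K$, $B$ and $k$: the optimal calibration function is $(kB/K)\,\epsilon^{2-o(1)}$. A smoothed form of negative mining achieves this with ordinary scores and no assumption on the data distribution.

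## 1 INTRODUCTION

In retrieval problems with very many labels, it is too expensive to score every label for every training example. The usual remedy is to draw a few negatives and apply a convex loss to their scores and the score of the positive label.

Reddi et al. (2019) gave a statistical analysis of one such method, Stochastic Negative Mining (SNM). They proved that its expected loss is convex, that it bounds the top-$k$ retrieval loss, and that it is calibrated under a condition on the tail of the label distribution. Their calibration result is qualitative: for each target excess risk $\epsilon$, some surrogate excess risk $\delta(\epsilon)$ is small enough. Their generalization bound carries a factor $(K-1)/B$, the scale of their loss, and they caution that they compare only upper bounds.

This leaves open how much a better sampled loss could gain. With access to all scores, convex losses achieve $\delta(\epsilon)=\Omega(\epsilon)$, which is called a linear regret bound. We ask whether this survives sampling, and whether the factor $K/B$ is needed. We answer both questions for all losses that keep the sampling step of SNM and then apply an arbitrary convex function. Our contributions are:

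1. **Lower bound.** If $r=K-B-2$, every such loss has $\delta(\epsilon)=O(\epsilon^{2-2^{-r}})$. In particular, a linear regret bound is impossible once two labels are skipped.
2. **Tightness.** The exponent $2-2^{-r}$ is attained for every $r\ge0$, using several outputs per label.
3. **Large output spaces.** If the sampled loss takes values in $[0,1]$, then $\delta(\epsilon)\le(kB/K)\,\epsilon^{2-o(1)}$, uniformly over large $K$.
4. **A near-optimal mining loss.** A smoothed maximum over the sampled negatives achieves $\delta(\epsilon)=\Omega((kB/K)\epsilon^2)$ for all distributions. So the tail condition can be removed and the scale $K/B$ can be reduced by a factor $k$, but essentially no further.

### 1.1 Related work

Calibration functions go back to Zhang (2004) and Bartlett et al. (2006). Osokin et al. (2017) stressed that with many labels they must be read together with the scale of the loss. Yang and Koyejo (2020) and Finocchiaro et al. (2022) studied top-$k$ calibration when all scores are available. For sampled losses, Ma and Collins (2018) proved consistency of ranking noise-contrastive estimation, and Rawat et al. (2021) identified the losses that various samplers implicitly minimize. These two works analyze particular families of losses.

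The closest lower bounds are those of Frongillo and Waggoner (2021) and Mao et al. (2024), who show $\delta(\epsilon)=O(\epsilon^2)$ under smoothness and curvature assumptions. Bao and Takatsu (2024) prove a related bound for probability estimation with proper losses. A designer can avoid these assumptions. Consistent polyhedral losses have linear regret bounds (Frongillo and Waggoner, 2021), and so do certain smooth convex losses (Cao et al., 2025). Our lower bound comes from sampling and convexity alone, so it closes both routes for sampled losses.

Mohri and Zhong (2026) report linear bounds for convex multiclass sum losses, and also propose sampled gradient estimators. For losses of the form $\sum_{i\ne y}\phi(v_y-v_i)$ and the class of all measurable hypotheses, our Theorem 1 excludes a linear bound when $K\ge4$. Their binary results are unaffected.

## 2 PRELIMINARIES AND NOTATION

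The labels are $\mathcal Y=[K]$, with $K\ge3$ and $1\le k,B<K$. We write $x_+=\max(x,0)$ and $p(A)=\sum_{i\in A}p_i$.

To make the lower bounds as strong as possible, we allow more than one score per label. Let $C_0$ and $C$ be nonempty convex subsets of Euclidean spaces. A model outputs
$$u=(u_0,u_1,\dots,u_K)\in\mathcal U=C_0\times C^K.$$
Here $u_i$ is the *head* of label $i$, and $u_0$ is a shared output such as a learned normalizer. A *decoder* is any measurable map from $\mathcal U$ to the $k$-subsets of $\mathcal Y$. The standard setting has scalar heads $v_i$, no shared output, and the decoder $\mathrm{Top}_k$.

**Definition 1.** A loss is *$B$-sampled* if
$$\ell(u,y)=\mathbb E_S\,f(u_0,u_y,u_{s_1},\dots,u_{s_B}),$$
where $f\ge0$ is finite and convex, and $S=(s_1,\dots,s_B)$ is a uniformly random sequence of distinct labels other than $y$. It is *normalized* if $f\le1$.

This includes both types of SNM loss with convex $\phi$, and uniformly sampled softmax. Sampling with replacement is covered by averaging $f$ over the pattern of repetitions. With $B=1$, the definition includes every sum $\sum_{i\ne y}g(v_y,v_i)$ with $g\ge0$ convex.

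For a hypothesis $h:\mathcal X\to\mathcal U$, let $R(h)$ be the probability that $Y$ is outside the decoded set, and let $R_\ell(h)=\mathbb E\,\ell(h(X),Y)$. Stars denote infima over all measurable set-valued predictors and all measurable hypotheses, respectively.

**Definition 2.** The *calibration function* of a loss and decoder is
$$\delta_\ell(\epsilon)=\inf\{R_\ell(h)-R_\ell^*:\ R(h)-R^*\ge\epsilon\},$$
where the infimum is over all distributions and hypotheses. The *optimal calibration function* $\delta^*(\epsilon)$ is the supremum of $\delta_\ell(\epsilon)$ over normalized $B$-sampled losses and decoders.

Larger values are better. For a label distribution $p$, write
$$L(u,p)=\sum_yp_y\ell(u,y),\qquad H(p)=\inf_uL(u,p),\qquad \mathrm{Reg}(u,p)=L(u,p)-H(p).$$
Symmetry has the following standard consequences.

**Lemma 1.** *For a $B$-sampled loss, $H$ is concave and permutation invariant. Suppose $p$ is constant on $T\subseteq\mathcal Y$. Then redistributing mass within $T$ cannot increase $H$, and $H(p)$ is approached by outputs whose heads agree on $T$.*

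*Proof.* $H$ is an infimum of linear functions, and $\ell$ is invariant under permuting labels and heads together. Average over the permutations of $T$, using concavity of $H$ for the second claim and convexity of $L(\cdot,p)$ for the third. ∎

## 3 THE CALIBRATION EXPONENT OF SAMPLED LOSSES

A $B$-sampled loss skips $K-B-1$ labels on each draw. Our first result says that this number limits the calibration exponent. Its hypothesis on $k$ holds for SNM, which takes $B\ge k$.

**Theorem 1 (Lower bound).** *Let $k\le B+1$ and $r=K-B-2\ge0$. There are $A_K,\epsilon_K>0$, depending only on $K$, such that every $B$-sampled loss and every decoder satisfy*
$$\delta_\ell(\epsilon)\le A_K\,H(\tfrac1K,\dots,\tfrac1K)\,\epsilon^{2-2^{-r}}\qquad(0<\epsilon\le\epsilon_K).$$

The proof is in Appendix A. It considers distributions in which more than $B+1$ labels are tied. A loss that responds strongly to a small break in this tie must let the tied heads spread apart cheaply. No draw sees the whole tie, so convexity then lets the heads move *together* cheaply as well. This forces curvature of $H$ in the direction that raises the whole tie. But $H$ is bounded and concave, so it cannot be strongly curved all along a line.

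This comparison has an error term, which we reduce by repeating the argument on a chain of shrinking ties. There is room for $r$ repetitions. The remaining term $2^{-r}$ turns out to be necessary.

**Theorem 2 (Tightness).** *Let $r=K-B-2\ge0$. There are $c_K,\epsilon_K>0$ such that for every $\epsilon\in(0,\epsilon_K]$, some normalized $B$-sampled loss and decoder satisfy*
$$\delta_\ell(\epsilon)\ge c_K\,\epsilon^{2-2^{-r}}.$$
*The dimension of the heads is bounded in terms of $K$, and no shared output is used. If $r=0$, a single loss works for all $\epsilon$.*

The construction, in Appendix B, repeatedly discards the labels on one side of the current mean probability. Each round removes at least one label. After $r$ rounds at most $B+2$ labels remain, and these can be compared at a linear rate. To keep the loss convex, each round must have much smaller weight than the previous one. Balancing the weights gives the exponent.

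For $k\le B+1\le K-1$, the two theorems give
$$\boxed{\ \delta^*(\epsilon)=\Theta_K\big(\epsilon^{\,2-2^{-(K-B-2)}}\big).\ }$$

| Labels skipped | 1 | 2 | 3 | 4 | many |
|---|---|---|---|---|---|
| Optimal exponent | $1$ | $3/2$ | $7/4$ | $15/8$ | $\to2$ |

In particular, for $k\le B+1$, a $B$-sampled loss with a linear regret bound exists if and only if $B\ge K-2$.

Theorem 1 also applies to hinge losses. Frongillo and Waggoner (2021, Theorem 1) show that every consistent polyhedral loss on a Euclidean space has a linear regret bound. Hence for $k-1\le B\le K-3$, no polyhedral $B$-sampled loss on unrestricted scores is consistent for all distributions, whatever the decoder.

## 4 BOUNDS FOR LARGE OUTPUT SPACES

The constants in Section 3 depend on $K$. We next give bounds with absolute constants, in terms of
$$\rho=\frac{kB}{K-1}.$$
This is the expected number of sampled negatives that fall in a fixed set of $k$ negatives.

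**Theorem 3 (Uniform lower bound).** *Let $\rho\le1/2$, $0<\epsilon\le2^{-9}$ and $K\ge k\Lambda^2$, where $\Lambda=\lceil2\log_2(1/\epsilon)\rceil+2$. For an absolute constant $A$,*
$$\delta^*(\epsilon)\le\rho\,\epsilon^2\exp\!\big(A(\log\log(1/\epsilon))^2\big).$$

The proof, in Appendix A, uses the same chain of ties as Theorem 1. A tie of logarithmic size is already unlikely to be seen in full, so the ties can be much smaller than $B$.

### 4.1 Smoothed negative mining

To match Theorem 3, we replace the hardest sampled negative by the smoothed maximum
$$\Omega(z)=\max\Big\{\langle\lambda,z\rangle-\tfrac12\|\lambda\|_2^2:\ \lambda\ge0,\ \textstyle\sum_i\lambda_i\le1\Big\}.$$
This is the smoothing of Nesterov (2005), closely related to sparsemax (Martins and Astudillo, 2016). It can be evaluated by sorting $B$ numbers.

> **Algorithm 1: Smoothed Negative Mining**
>
> *Input:* scores $v\in[0,1]^K$ and a label $y$.
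>
> 1. Draw $B$ distinct negatives $S$ uniformly at random.
> 2. Return $\frac12\big[\frac\rho{32}(1-v_y)+\Omega(v_S)\big]$.

**Theorem 4 (Calibration).** *Let $\rho\le1$. The expected output $\ell$ of Algorithm 1 is a normalized $B$-sampled loss. With the decoder $\mathrm{Top}_k$,*
$$\delta_\ell(\epsilon)\ge2^{-15}\rho\,\epsilon^2\quad\text{for all }\epsilon>0,\qquad\text{and}\qquad\frac{128}\rho\,\ell(v,y)\ge\mathbb I\big(y\notin\mathrm{Top}_k(v)\big).$$

The proof is in Appendix C. After rescaling to range $O(K/(kB))$, this loss is convex, bounds the retrieval loss, and has $\delta_\ell(\epsilon)\ge\epsilon^2$ for all distributions. Top-$k$ SNM has scale $K/B$, and its calibration guarantee needs a tail condition.

Conversely, under the hypotheses of Theorem 3, any sampled loss with $\delta_\ell(\epsilon)\ge\epsilon^2$ has $\sup f\ge(K/(kB))\,\epsilon^{o(1)}$.

## 5 DISCUSSION

We determined the optimal calibration exponent of losses that apply a convex function to uniformly sampled negatives. For large output spaces, we also determined the optimal dependence on $K$, $B$ and $k$, up to a factor subpolynomial in $1/\epsilon$. Sampling costs essentially a square root and a factor $K/(kB)$, and a small change to SNM attains this limit. We have not optimized the constants.

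The lower bounds use convexity of each draw and symmetric treatment of labels. They do not cover estimators that are convex only after averaging, or samplers that adapt to the scores.

For $r\ge1$, the losses in Theorem 2 have vector heads and are tuned to $\epsilon$. For a single loss with scalar scores, our results place the best exponent in $[2-2^{-r},2]$, and its exact value remains open. We also do not know whether the subpolynomial factor in Theorem 3 is needed.

# Appendix

## A Proofs of Theorems 1 and 3

### A.1 Notation

Fix a set $T_0$ of $m$ labels and integers $a,g\ge1$. Put $M=80am/g$.

A *top tie* is a pair $(p,T)$ in which $p$ is supported on $T_0$ and every label of the nonempty set $T$ has maximal probability. Thus $p_i\ge1/m$ on $T$. For $\tau\in(0,1]$, define
$$\mathcal D(T,\tau)=\Big\{d\in\mathbb R^K:\ \operatorname{supp}d\subseteq T,\ \sum_id_i=0,\ \|d\|_\infty\le\tau/m\Big\},$$
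$$J(p,T,\tau)=\sup_{d\in\mathcal D(T,\tau)}\big[H(p)-H(p+d)\big].$$
Each $p+d$ here is a distribution, and each difference is nonnegative by Lemma 1.

We call a set $T$ with $|T|\ge2$ *$\beta$-hidden* if for every $y$,
$$(\sup f)\cdot\Pr_S\big[\,|(\{y\}\cup S)\cap T|>\min(a,|T|-1)\,\big]\le\beta,$$
with the convention $\infty\cdot0=0$.

### A.2 Lemmas

The first lemma says that, near a tie, changing the distribution acts almost linearly on the heads.

**Lemma 2.** *For every top tie $(p,T)$ there is a vector $\gamma$ such that for all $u$, all $t\in(0,1]$ and all $d\in\mathcal D(T,t)$,*
$$\Big|\sum_yd_y\ell(u,y)+\sum_yd_y\langle\gamma,u_y\rangle\Big|\le t\,\mathrm{Reg}(u,p).$$

*Proof.* We use the following fact (Rockafellar, 1970, Theorem 16.4). If the domains of finitely many proper convex functions $F_y$ share a relative interior point, then
$$\Big(\sum_yF_y\Big)^*(0)=\min\Big\{\sum_yF_y^*(x_y):\ \sum_yx_y=0\Big\},$$
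and the minimum is attained.

Apply this to $F_y=p_y\ell(\cdot,y)$ on $\mathcal U$, for $y$ in the support of $p$. The affine functions $\alpha_y(u)=(\langle x_y,u\rangle-F_y^*(x_y))/p_y$ satisfy
$$\alpha_y\le\ell(\cdot,y),\qquad\sum_yp_y\alpha_y\equiv H(p).$$
Averaging over simultaneous permutations of the labels and heads in $T$ preserves both properties. After averaging, for $y\in T$ we have $\alpha_y(u)=\alpha(u)-\langle\gamma,u_y\rangle$, where $\alpha$ and $\gamma$ do not depend on $y$.

Since $\sum_yd_y=0$, the quantity to be bounded is $|\sum_yd_y(\ell(u,y)-\alpha_y(u))|$. The differences $\ell(u,y)-\alpha_y(u)$ are nonnegative, and their $p$-average is $\mathrm{Reg}(u,p)$. The claim follows from $|d_y|\le tp_y$. ∎

The next lemma is where sampling enters. It turns spread within a tie into a common shift. It can be viewed as a nonsmooth analogue of the restrictions on quadratic forms of small factor width (Boman et al., 2005).

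**Lemma 3.** *Let $T$ be $\beta$-hidden, let $n=|T|$, and let $q$ be a distribution constant on $T$. Given $u$ and $\gamma$, put*
$$\bar u=\frac1n\sum_{i\in T}u_i,\qquad\sigma=\frac1n\sum_{i\in T}|\langle\gamma,u_i-\bar u\rangle|.$$
*There is a vector $\Delta$ with $\langle\gamma,\Delta\rangle\ge\sigma/(4a)$ and the following property. The outputs $w^\pm$, obtained from $u$ by setting every head in $T$ to $\bar u\pm\Delta$, belong to $\mathcal U$ and satisfy*
$$L(w^+,q)+L(w^-,q)\le2L(u,q)+2\beta.$$

*Proof.* Let $a'=\min(a,n-1)$. Let $\xi_i$ be the sign of $\langle\gamma,u_i-\bar u\rangle$ minus the mean of these signs over $T$. Then
$$|\xi_i|\le2,\qquad\sum_{i\in T}\xi_i=0,\qquad\frac1n\sum_{i\in T}\xi_i\langle\gamma,u_i\rangle=\sigma.$$

Let $\pi$ be a uniform permutation of $T$. Let $u^\pi$ have heads $u_{\pi(i)}$ on $T$ and agree with $u$ elsewhere. For a set $A\subset T$ of size $a'$, define
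$$Z=\frac{\sum_{i\in A}\xi_{\pi(i)}}{2\min(a',n-a')}.$$
Then $\mathbb EZ=0$. Also $|Z|\le1$, because the sum over $A$ is minus the sum over $T\setminus A$.

For distinct $i,j$ we have $\mathbb E[\xi_{\pi(j)}\mid\pi(i)]=-\xi_{\pi(i)}/(n-1)$. So for $i\in A$,
$$\mathbb E[Zu_{\pi(i)}]=\frac{n-a'}{2\min(a',n-a')(n-1)}\cdot\frac1n\sum_{j\in T}\xi_ju_j=:\Delta.$$
This vector depends on neither $i$ nor $A$. The first factor is at least $1/(4a')$, as one checks separately for $a'\le n/2$ and $a'>n/2$. Hence $\langle\gamma,\Delta\rangle\ge\sigma/(4a)$.

The variables $1\pm Z$ are probability densities, under which each head of $u^\pi$ in $A$ has mean $\bar u\pm\Delta$. In particular, $w^\pm\in\mathcal U$.

Suppose a draw $(y,S)$ reads at most $a'$ labels of $T$, and choose $A$ to contain them. Writing $f_{y,S}$ for the loss on this draw, Jensen's inequality gives
$$f_{y,S}(w^\pm)\le\mathbb E\big[(1\pm Z)f_{y,S}(u^\pi)\big].$$
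Add these two inequalities, and average over $y\sim q$ and $S$. The remaining draws contribute at most $2\beta$ to the left side and a nonnegative amount to the right side. Finally, $L(u^\pi,q)=L(u,q)$. ∎

We now combine the two lemmas to pass from a tie to a smaller one.

**Lemma 4.** *Let $(p,T)$ be a top tie and $\tau\in(0,1]$. Let $T'\subset T$ be $\beta$-hidden, with $|T\setminus T'|=g$. Then there is a top tie $(q,T')$ with*
$$J(q,T',\tau^2/M)\le\tau^2J(p,T,\tau)+\beta.$$

*Proof.* Write $J=J(p,T,\tau)$, $n=|T'|$ and $\tau'=\tau^2/M$. Take $\gamma$ from Lemma 2 for $(p,T)$.

For $e\in\mathcal D(T,\tau/2)$ we have $L(u,p)=2L(u,p+e)-L(u,p+2e)$. Since $H(p+e)\le H(p)$ and $H(p+2e)\ge H(p)-J$, this gives
$$\mathrm{Reg}(u,p)\le J+2\,\mathrm{Reg}(u,p+e)\qquad\text{for all }u.\tag{1}$$

*Choice of $q$.* Put
$$s=\frac1m\Big(\mathbf 1_{T'}-\frac n{|T|}\mathbf 1_T\Big),\qquad N=\lceil1/\tau\rceil,\qquad\lambda=\frac\tau{8N}.$$
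Then $s\in\mathcal D(T,1)$, and $s_i\ge g/m^2$ on $T'$. Moreover,
$$\frac{\tau^2}{16}\le\lambda\le\frac{\tau^2}8,\qquad\tau'\le\frac{\lambda g}{5am}\le\frac\lambda5.\tag{2}$$

The function $G(t)=H(p)-H(p+ts)$ is convex on $[0,\tau]$, takes values in $[0,J]$, and vanishes at $0$. Its second differences with step $\lambda$ at $\lambda,2\lambda,\dots,N\lambda$ sum to at most
$$G((N+1)\lambda)-G(N\lambda)\le\frac{G(8N\lambda)-G(N\lambda)}{7N}\le\frac J{7N}.$$
So for some $j\in[N]$, the distribution $q=p+j\lambda s$ satisfies
$$2H(q)-H(q+\lambda s)-H(q-\lambda s)\le\tau^2J/7.\tag{3}$$
The pair $(q,T')$ is a top tie, and $q-p\in\mathcal D(T,\tau/8)$.

*A strong response requires spread.* Fix $d\in\mathcal D(T',\tau')$ and $\zeta>0$. Choose $u$ with $\mathrm{Reg}(u,q+d)\le\zeta$. Let $\sigma$ and $w^\pm$ be given by Lemma 3 on $T'$, and put
$$\Gamma=H(q)-H(q+d),\qquad Q=\mathrm{Reg}(u,q),\qquad X=n\sigma/m.$$
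Apply Lemma 2, and then (1) with $e=q+d-p$, to get
$$\Gamma+Q\le\zeta-\sum_yd_y\ell(u,y)\le\tau'X+\tau'J+3\zeta.\tag{4}$$

*Spread requires curvature.* Put $Q^\pm=\mathrm{Reg}(w^\pm,q)$. Lemma 3 gives
$$Q^++Q^-\le2Q+2\beta,\qquad\sum_ys_y\langle\gamma,w^+_y-w^-_y\rangle\ge\frac{gX}{2am}.$$
By (1), $\mathrm{Reg}(w^\pm,p)\le J+2Q^\pm$. Applying Lemma 2 to $\pm\lambda s$ therefore gives
$$\begin{aligned}H(q+\lambda s)+H(q-\lambda s)&\le L(w^+,q+\lambda s)+L(w^-,q-\lambda s)\\&\le2H(q)+(1+2\lambda)(Q^++Q^-)+2\lambda J-\frac{\lambda gX}{2am}.\end{aligned}$$
Together with (3) and $\lambda\le1/8$, this yields
$$\frac{\lambda gX}{2am}\le\frac{\tau^2J}7+2\lambda J+\frac52(Q+\beta).$$

By (2), $\tau'X$ is at most $2/5$ of the left side. Substituting into (4) cancels $Q$ and leaves
$$\Gamma\le\tfrac2{35}\tau^2J+\lambda J+\beta+3\zeta\le\tau^2J+\beta+3\zeta.$$
Let $\zeta\to0$ and take the supremum over $d$. ∎

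**Lemma 5.** *Let $\nu\ge0$ be an integer with $n:=m-\nu g\ge k+1$. Suppose every subset of $T_0$ of size at least $n$ is $\beta$-hidden. Let $W$ be the oscillation of $H$ over distributions supported on $T_0$, and let $\kappa=\min(k,n-k)$. Then for every decoder and every $0<\tau\le M^{1-2^\nu}$,*
$$\delta_\ell(\kappa\tau/m)\le WM^{2\nu}\tau^{2-2^{-\nu}}+\nu\beta.$$

*Proof.* Set $\tau_0=M(\tau/M)^{2^{-\nu}}$ and $\tau_{j+1}=\tau_j^2/M$. Then
$$\tau^{2^{-\nu}}\le\tau_0\le1,\qquad\tau_\nu=\tau,\qquad\prod_{j<\nu}\tau_j=M^\nu\tau/\tau_0.$$
Let $p$ be uniform on $T_0$. Concavity of $H$ gives $J(p,T_0,\tau_0)\le\tau_0W$. Applying Lemma 4 $\nu$ times gives a top tie $(q,T)$ with $|T|=n$ and
$$J(q,T,\tau)\le\tau_0W\prod_{j<\nu}\tau_j^2+\nu\beta\le WM^{2\nu}\tau^{2-2^{-\nu}}+\nu\beta.$$

By Lemma 1, choose $u$ with equal heads on $T$ and $\mathrm{Reg}(u,q)\le\zeta$. For every $d\in\mathcal D(T,\tau)$ we have $L(u,q+d)=L(u,q)$. Hence $\mathrm{Reg}(u,q+d)\le J(q,T,\tau)+\zeta$.

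Let $U$ be the set decoded from $u$. Extend $U\cap T$ to a $k$-subset $U'$ of $T$. Choose $V\subseteq T\setminus U'$ and $V'\subseteq U'$, both of size $\kappa$, and take $d=\frac\tau m(\mathbf 1_V-\mathbf 1_{V'})$.

Under $q+d$, the set $U$ has mass at most $k\max_iq_i$, while $(U'\setminus V')\cup V$ has mass $k\max_iq_i+\kappa\tau/m$. So a single input with label distribution $q+d$ and output $u$ has excess retrieval risk at least $\kappa\tau/m$. Let $\zeta\to0$. ∎

### A.3 Proof of Theorem 1

Take $m=K$, $g=1$, $a=B+1$ and $\nu=r$. Then $n=B+2\ge k+1$. A draw reads only $B+1$ labels, so every set of size at least $n$ is $0$-hidden. Since $H$ is nonnegative and largest at the uniform distribution, $W\le H(\frac1K,\dots,\frac1K)$.

Apply Lemma 5 with $\tau=K\epsilon$, using $\kappa\ge1$, $M\le80K^2$ and monotonicity of $\delta_\ell$. ∎

### A.4 Proof of Theorem 3

Let $\ell$ be normalized, and put $b=B/(K-1)\le\rho\le1/2$. Take
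$$m=k\Lambda^2,\qquad g=k\Lambda,\qquad a=6\Lambda^2,\qquad\tau=\Lambda^2\epsilon.$$
Then $M=480\Lambda^3$, and $\epsilon\le2^{-9}$ implies $\tau\le1$.

Let $\nu\ge0$ be the largest integer with $\tau\le M^{1-2^\nu}$. Then $2^\nu\le\Lambda$, so $n\ge k\Lambda$ and $\kappa=k$. In particular, $\kappa\tau/m=\epsilon$. Maximality of $\nu$ gives $\tau^{-2^{-\nu}}\le M^2$.

*Bounding $\beta$.* Any fixed $j$ labels all lie in $S$ with probability at most $b^j$. Let $T\subseteq T_0$ have size at least $n$. The probability that a draw reads all of $T$ is at most
$$b^{\Lambda-1}\le\rho\,2^{2-\Lambda}\le\rho\epsilon^2.$$
The probability that it reads more than $a$ labels of $T$ is at most
$$(emb/a)^a=(e\rho/6)^a\le\rho^a\le\rho\epsilon^2.$$
So we may take $\beta=\rho\epsilon^2$.

*Bounding $W$.* For $y\in T_0$, let $\omega=\Pr[S\cap T_0\ne\emptyset]$. This does not depend on $y$, and $\omega\le mb=\Lambda^2\rho$. We claim that $W\le\omega$, which is clear if $\omega=1$.

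Otherwise, let $H_0$ be the infimum over $u$ of $\mathbb E[f_{y,S}(u)\mid S\cap T_0=\emptyset]$. This expectation is the same function of $u_0$, $u_y$ and the heads outside $T_0$ for every $y\in T_0$. Giving all labels in $T_0$ the same head therefore approaches $H_0$ for all of them at once. Hence every $p$ supported on $T_0$ satisfies
$$(1-\omega)H_0\le H(p)\le(1-\omega)H_0+\omega,$$
which proves the claim.

Lemma 5 now gives
$$\delta_\ell(\epsilon)\le\rho\epsilon^2\big(\Lambda^6M^{2\nu+2}+\nu\big).$$
Since $\nu\le\log_2\Lambda$, the last factor is $\exp(O(\log^2\Lambda))$. ∎

## B Proof of Theorem 2

### B.1 The loss

Fix $0<\eta\le2^{-2^r}$ and put $\tau=\eta^{2^{-r}}$, so that $\eta\le\tau\le1/2$. We define scales $t_l$ as follows.

- If $r\ge1$, let $\bar r=r$ and $t_l=\tau^{2^{l-1}}$ for $l\in[r]$.
- If $r=0$, let $\bar r=1$ and $t_1=1/2$.

Set $w_1=1$ and $w_{l+1}=w_lt_l/(16K^2)$ for $l\le\bar r$. When $r\ge1$, with $c=(16K^2)^{-r}$, we have
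$$t_l\ge\eta,\qquad\frac{w_l}{t_l}\ge\frac c\tau\quad(l\le r),\qquad\frac{c\eta}\tau=w_{r+1}\le\tau.\tag{5}$$

The loss is a sum of components, each acting on its own coordinates of the heads. When $r\ge1$, we include one *small-mass component*,
$$1-x_y+\tau\sum_ix_i^2,\qquad x_i\in[0,1].$$

All other components are *cascades*. We include one for each choice of:

- a depth $j\in[\bar r+1]$;
- signs $\varsigma_1,\dots,\varsigma_j\in\{\pm1\}$;
- thresholds $\theta_l\in\{it_l/(K+1):i\in[K+1]\}$ for $l<j$;
- a last stage, which is either *quadratic* (allowed only if $j\le r$) or a *budget* $\kappa\in[K]$.

A cascade has heads $(x_i^1,\dots,x_i^j)\in[0,1]^j$ and loss
$$\sum_{l=1}^jw_l\sum_{i\in\mathcal Y}\bigg[\Big(1+\varsigma_l(x_i^l-x_y^l)-2\sum_{s<l}(2-x_i^s-x_y^s)\Big)_++\chi_l(x_i^l)\bigg]+\Pi(x,y).\tag{6}$$
Here $\chi_l(x)=\theta_lx$ for $l<j$. A quadratic last stage has $\chi_j(x)=\frac{t_j}2(2x-1)^2$ and $\Pi=0$. A budget last stage has $\chi_j=0$ and
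$$\Pi(x,y)=2K\sum_{A\ni y,\ |A|=B+1}\Big(\sum_{i\in A}x_i^j-\kappa\Big)_+.$$
The positive part in (6) switches off a pair term when an earlier coordinate of either label is $0$. This is the usual convex relaxation of a product (McCormick, 1976).

Every summand is nonnegative and convex, and involves $y$ and at most $B$ other labels. Weighting the sampled summands by their inverse inclusion probabilities shows that each component is $B$-sampled. The number of components and the range of each estimator are bounded in terms of $K$. So normalization costs only a factor depending on $K$.

The Bayes risk $H$ of the sum is the sum of the components' Bayes risks. For $r=0$, the loss does not depend on $\eta$.

### B.2 Lemmas

For a distribution $q$ and $i\in T\subseteq\mathcal Y$, define the centered masses
$$z_i(T,q)=|T|q_i-q(T).$$
They sum to zero and satisfy $-1\le z_i\le Kq_i$.

A cascade determines the sets $T_1=\mathcal Y$ and $T_{l+1}=\{i\in T_l:\varsigma_lz_i(T_l,q)>\theta_l\}$. Call it *clean at $q$* if
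$$|\varsigma_lz_i(T_l,q)-\theta_l|\ge\frac{t_l}{2K+2}\qquad\text{for all }l<j\text{ and }i\in T_l.$$

**Lemma 6.** *Suppose a cascade is clean at $q$, and write $z=z(T_j,q)$. Its Bayes risk is $E-w_jV$, where $E$ depends on $q$ only through the sets $T_l$ and the masses $q(T_l)$, $l\le j$. The value $V$ is as follows.*

1. *For a quadratic last stage, $V=\sum_{i\in T_j}\psi(\varsigma_jz_i)$. Here $\psi$ is convex, has a Lipschitz derivative, and satisfies $\psi''=1/(4t_j)$ on $(-2t_j,2t_j)$.*
2. *For a budget last stage, let $P=\{i\in T_j:\varsigma_jz_i>0\}$. Suppose some $A\supseteq P$ of size $B+1$ satisfies*
$$2Kq(A)\ge w_j\max_i\varsigma_jz_i.\tag{7}$$
*Then $V$ is the sum of the $\kappa$ largest positive entries of $\varsigma_jz$, or of all positive entries if there are fewer.*

*Proof.* Fix a minimizer. We show by induction on $l<j$ that $x_i^l=\mathbb I(i\in T_{l+1})$ for $i\in T_l$.

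By the induction hypothesis, all pair terms at stages $l$ and later that involve a label outside $T_l$ vanish. The remaining pair terms of stage $l$ contribute
$$w_l\sum_{y,i\in T_l}q_y\big(1+\varsigma_l(x_i^l-x_y^l)\big)=w_l\Big(|T_l|q(T_l)-\varsigma_l\sum_{i\in T_l}z_i(T_l,q)x_i^l\Big).\tag{8}$$
So stage $l$ is linear in $x_i^l$ with slope $w_l(\theta_l-\varsigma_lz_i)$. By cleanness, this slope has absolute value at least $w_lt_l/(2K+2)$.

The only other terms that involve $x_i^l$ are later pair terms. Their total Lipschitz constant in $x_i^l$ is at most
$$2(K+1)\sum_{s>l}w_s\le4(K+1)w_{l+1}<\frac{w_lt_l}{2K+2}.$$
Hence the sign of the slope determines $x_i^l$, which completes the induction. For $i\notin T_l$, the term $\chi_l(x_i^l)$ is minimized at $0$.

The stages $l<j$ thus contribute a quantity of the form claimed for $E$, because
$$\sum_{i\in T_{l+1}}z_i(T_l,q)=|T_l|\,q(T_{l+1})-|T_{l+1}|\,q(T_l).$$

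Identity (8) also holds for $l=j$. In the quadratic case, the remaining minimization separates over labels, with
$$\psi(z)=\max_{x\in[0,1]}\big[zx-\tfrac{t_j}2(2x-1)^2\big].$$
This gives part 1.

In the budget case, writing $x=x^j$, it remains to minimize
$$-w_j\sum_{i\in T_j}\varsigma_jz_ix_i+2K\sum_{|A|=B+1}q(A)\,(x(A)-\kappa)_+.$$
With $V$ as in part 2,
$$\sum_{i\in T_j}\varsigma_jz_ix_i\le V+\big(\max_i\varsigma_jz_i\big)(x(P)-\kappa)_+.$$
So by (7), the objective is at least $-w_jV$. The indicator of the at most $\kappa$ entries counted in $V$ attains this value. ∎

**Lemma 7.** *There is $c'>0$, depending only on $K$, with the following property. Suppose two labels, called $1$ and $2$, satisfy $p_1-p_2\ge2\eta$. Let $p'$ be obtained from $p$ by moving mass $\eta$ from label $1$ to label $2$. Then*
$$H(p')-H(p)\ge c'\eta^2/\tau.$$

*Proof.* The distribution $p'$ is a convex combination of $p$ and the distribution with labels $1$ and $2$ exchanged. By Lemma 1, no component's Bayes risk decreases. It suffices to find one that increases enough.

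We use an elementary estimate. Let $\psi$ be convex with a Lipschitz derivative. Suppose $\psi''\ge\mu$ almost everywhere on a subinterval of $[z_2,z_1]$ of length $\eta$, and let $\eta\le\Delta\le(z_1-z_2)/2$. Then
$$\begin{aligned}&\psi(z_1)+\psi(z_2)-\psi(z_1-\Delta)-\psi(z_2+\Delta)\\&\qquad=\int_{z_2}^{z_1}\psi''(z)\min(z-z_2,\,z_1-z,\,\Delta)\,dz\ \ge\ \frac{\mu\eta^2}4.\end{aligned}\tag{9}$$

*Case $r\ge1$ and $p_2\le\tau$.* The small-mass component has Bayes risk $1-\sum_i\psi_0(p_i)$, where $\psi_0(z)=\max_{x\in[0,1]}(zx-\tau x^2)$. We have $\psi_0''=1/(2\tau)$ on $(0,2\tau)$. Applying (9) with the subinterval $[p_2,p_2+\eta]$ gives an increase of at least $\eta^2/(8\tau)$.

*Case $r\ge1$ and $p_2>\tau$.* We choose a cascade stage by stage. It will be clean at both $p$ and $p'$, with the same sets $T_l$, all of which contain labels $1$ and $2$. The term $E$ in Lemma 6 is then the same for both distributions.

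At stage $l\le r$, write $z=z(T_l,p)$. Passing to $p'$ moves $z_1$ and $z_2$ toward each other by $|T_l|\eta$ each, and changes no other entry. There are two possibilities.

- The interval $[z_2,z_1]$ meets $[-t_l,t_l]$. Then it contains an interval of length $\eta$ inside $[-2t_l,2t_l]$. End the cascade here with a quadratic stage and $\varsigma_l=1$. By (9) and (5), the increase is at least $w_l\eta^2/(16t_l)\ge c\eta^2/(16\tau)$.
- Some sign $\varsigma_l$ has $\varsigma_lz_1,\varsigma_lz_2>t_l$. Each of the at most $K$ numbers $\varsigma_lz_i$ is at distance less than $t_l/(2K+2)$ from at most one of the $K+1$ thresholds. So some threshold is clean at $p$. It is also clean at $p'$ and gives the same set $T_{l+1}\ni1,2$. Since the $z_i$ sum to zero, $|T_{l+1}|<|T_l|$. Continue to the next stage.

If all $r$ stages continue, we reach $j=r+1$ with $n=|T_j|\le B+2$, and we use a budget stage. Write $z=z(T_j,p)$, so that $z_1-n\eta\ge z_2+n\eta$. For either sign and either distribution, $|P|\le n-1\le B+1$. So a set $A\supseteq P$ of size $B+1$ exists.

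- **(a)** If $z_1-n\eta\ge0$, take $\varsigma_j=1$ and $\kappa=|\{i:z_i>z_1-n\eta\}|$. Condition (7) holds because $z_i\le Kq_i$.
- **(b)** Otherwise $z_2+n\eta<0$. Take $\varsigma_j=-1$ and $\kappa=|\{i:z_i<z_2+n\eta\}|$. Under both distributions $2\in P$, so $q(A)\ge p_2>\tau\ge w_j$. Condition (7) holds because $-z_i\le1$.

In each case, the labels counted by $\kappa$ carry $\kappa$ largest entries of $\varsigma_jz$ both before and after the transfer, and these entries are nonnegative. Exactly one of the labels $1,2$ is among them. Hence $V$ decreases by exactly $n\eta$. The Bayes risk increases by $w_{r+1}n\eta\ge c\eta^2/\tau$.

*Case $r=0$.* Here $\tau=\eta$ and $B+1=K-1$. We again use choices (a) and (b), and only condition (7) in (b) needs a new argument. It suffices to find $A\supseteq P$ with $q(A)\ge1/(2K)$.

If $p_1\ge1/(2K)$, use depth $1$. In (b), any $A\supseteq P$ contains label $2$. If it also contains label $1$, then $q(A)\ge p_1+p_2\ge1/(2K)$. Otherwise $q(A)\ge1-p_1$. In (b) we have $p_1<1/K+\eta\le1/K+p_1/2$, so $1-p_1>1/3$.

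If $p_1<1/(2K)$, then $z_1(\mathcal Y,p)$ and $z_2(\mathcal Y,p)$ are both below $-1/2=-t_1$. Run one continuing stage as above, and use depth $2$. Now $|T_2|\le B+1$, so $|P|\le B$. The set $A$ can therefore include a label of mass at least $1/K$.

In both situations the increase is at least $w_2\eta=\eta/(32K^2)$. ∎

### B.3 Completing the proof

Decode $u$ as the $k$ labels with the smallest losses $\ell(u,y)$, breaking ties by index.

Suppose the decoded set has excess retrieval risk $e$ under $p$. Then some unselected label, called $1$, and some selected label, called $2$, satisfy $p_1-p_2\ge e/k$. Apply the transfer of Lemma 7 $\lfloor e/(2k\eta)\rfloor$ times to obtain $p''$. Since $\ell(u,2)\le\ell(u,1)$, we have $L(u,p)\ge L(u,p'')\ge H(p'')$. Therefore
$$\mathrm{Reg}(u,p)\ge c'\frac{\eta^2}\tau\Big(\frac e{2k\eta}-1\Big).$$

The right side is affine in $e$, so we may average over inputs. Taking $\eta=\epsilon/(4k)$ gives
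$$\delta_\ell(\epsilon)\ge c'\eta^2/\tau=c'\big(\epsilon/(4k)\big)^{2-2^{-r}}.$$
Normalizing the loss proves the theorem. ∎

## C Proof of Theorem 4

Put $b=B/(K-1)$ and $\alpha=\rho/32$. On $[0,1]^B$, the function $\Omega$ is convex with values in $[0,1]$, so $\ell$ is a normalized $B$-sampled loss. In this proof, $L$ and $\mathrm{Reg}$ refer to $2\ell$.

The gradient $\lambda(z)=\nabla\Omega(z)$ is the Euclidean projection of $z$ onto $\{\lambda\ge0:\sum_i\lambda_i\le1\}$. It is $1$-Lipschitz and has the form $\lambda_i=(z_i-\omega)_+$ for some $\omega\ge0$. Each label is sampled with probability at most $b$, so
$$L(v+d,p)\le L(v,p)+\langle\nabla L(v,p),d\rangle+\tfrac b2\|d\|_2^2.\tag{10}$$

If some $z_i\ge1/2$, then $\Omega(z)\ge1/8$. So if at least $k$ labels other than $y$ have scores at least $1/2$, then
$$\mathbb E\,\Omega(v_S)\ge\tfrac18\big(1-(1-b)^k\big)\ge\tfrac18(1-e^{-\rho})\ge\rho/16.\tag{11}$$

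*Surrogate property.* Suppose $y\notin\mathrm{Top}_k(v)$. If $v_y\ge1/2$, then (11) applies. Otherwise $\alpha(1-v_y)\ge\rho/64$. In both cases $2\ell(v,y)\ge\rho/64$.

*Calibration.* Suppose $\mathrm{Top}_k(v)$ has excess retrieval risk $\epsilon\le1$ under $p$. We claim that $\mathrm{Reg}(v,p)\ge2^{-14}\rho\epsilon^2$.

If at least $k+1$ scores are at least $1/2$, then (11) gives $L(v,p)\ge\rho/16$. Since $L(0,p)=\rho/32$, the claim holds. So assume that every unselected label has score below $1/2$.

Fix an optimal $k$-set. Pair its unselected labels $i$ with the selected labels $j$ outside it. There are at most $k$ pairs, each has $v_j\ge v_i$ and $p_i\ge p_j$, and the gaps $p_i-p_j$ sum to $\epsilon$. The partial derivatives are
$$\partial_iL=-\alpha p_i+g_i,\qquad g_i=\sum_yp_y\,\mathbb E\big[\mathbb I(i\in S)\lambda_i(v_S)\big]\le bv_i.$$

For each pair we have $g_j\ge g_i$. To see this, exchange $i$ and $j$ in a draw $(y,S)$ with $i\in S$. The probability of the draw does not decrease, because $y\ne i$ and $p_i\ge p_j$. The new value of $\lambda_j$ is at least the old value of $\lambda_i$. This follows from the formula for $\lambda$ if $j\in S$, and from convexity of $\Omega$ in one coordinate if $j\notin S$. Hence
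$$\partial_jL-\partial_iL\ge\alpha(p_i-p_j).$$

Let $\eta=\epsilon/128$. For each pair with $\alpha(p_i-p_j)/2\ge b\eta$, change one score:

- If $\partial_iL\le-\alpha(p_i-p_j)/2$, raise $v_i$ by $\eta$. This is feasible because $v_i<1/2$.
- Otherwise $\partial_jL\ge\alpha(p_i-p_j)/2$, and we lower $v_j$ by $\eta$. This is feasible because $bv_j\ge\partial_jL\ge b\eta$.

By (10), the total decrease in $L$ is at least the sum of $\eta\alpha(p_i-p_j)/2-b\eta^2$ over these pairs. This expression is negative for the remaining pairs. Therefore
$$\mathrm{Reg}(v,p)\ge\eta\alpha\epsilon/2-kb\eta^2=2^{-14}\rho\epsilon^2.$$
Dividing by $2$, averaging over inputs and applying Jensen's inequality gives $\delta_\ell(\epsilon)\ge2^{-15}\rho\epsilon^2$. ∎
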